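# Replacing the Line Search of a Quasi-Newton Method by the Choice of Its Parameter: The Strongly Convex Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanno and Kettler suggested that the scalar parameter in a family of quasi-Newton updates might be chosen so that no line search is needed. This paper gives such a choice for strongly convex functions of $n\ge2$ variables with a bounded, Lipschitz continuous Hessian, the three constants being known. Every step is a unit step, every step is accepted, and no function values are used. The initial matrix is prescribed. If the function is real analytic and the parameter is slightly randomized, the method converges superlinearly with probability one from every starting point, with an explicit bound on the number of iterations. Without analyticity or randomization it still converges superlinearly, provided the matrix is reset in one degenerate event, which requires a unit step to hit a line minimum exactly. For $n=1$, or with a small multiple of the identity as initial matrix, every choice of the parameter can fail.

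## I. Introduction

Let $f$ be a function of $n$ variables with gradient $g_k$ at $x_k$. A quasi-Newton method takes the step $s_k=-\alpha_kH_kg_k$, observes $y_k=g_{k+1}-g_k$, and revises the positive definite matrix $H_k$ so that $H_{k+1}y_k=s_k$. In Shanno's parametrization [15] of the Broyden family, $H_{k+1}=H_k(t_k)$, where

$$H(t)=H+t\,\frac{ss'}{s'y}-\frac{((t-1)s+Hy)((t-1)s+Hy)'}{(t-1)s'y+y'Hy}.\tag{1}$$

The values $t=1$, $2$, $\infty$ give the DFP, Hoshino [8] and BFGS updates.

Shanno and Kettler [16] showed that after an exact line search $t$ changes only the length of the next search vector, and Dixon [4] extended this to the whole iteration. Their main interest in this fact was that a proper choice of $t$ might make the search for $\alpha_k$ unnecessary. The five choices they tested all retained the search. Their question is whether some rule for $t_k$, using only gradients already computed, makes the iteration

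$$x_{k+1}=x_k-H_kg_k,\qquad H_{k+1}=H_k(t_k)\tag{2}$$

converge from an arbitrary starting point.

For nonquadratic functions, the standard theory of (2) is local [1], [14]. The global theorems of Powell [11] and of Byrd, Nocedal and Yuan [3] use a line search, as do the recent complexity bounds [9], [13]. Methods which avoid the search compute $\alpha_k$ from a formula [6], [18], or reject steps which fail to decrease $f$ [7]. There is good reason to expect that some such device is needed. Newton's method with unit steps can fail on strongly convex functions, and for $n=1$ the iteration (2) is the secant method, whatever $t_k$ may be.

We show that for $n\ge2$ the parameter can nevertheless do the work of the line search. Suppose that $\mu I\le\nabla^2f\le LI$ and that $\nabla^2f$ has Lipschitz constant $M$, with $\mu,L,M>0$ known. Put $\kappa=L/\mu$ and $\Delta=f(x_0)-\min f$. We give formulas for $H_0$ and $t_k$, the latter with a small random perturbation. If $f$ is real analytic, then from every $x_0$, with probability one, (2) converges superlinearly. After

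$$O\!\left(n\ln(2\kappa)+n^2\kappa^3\ln^3(2\kappa)\,M^2\Delta/\mu^3\right)\tag{3}$$

iterations the gradients lie below a geometric sequence with a universal ratio, whose first term does not depend on $x_0$. Each iteration costs one gradient and $O(n^2)$ operations. To our knowledge this is the first global convergence theorem for an iteration of the form (2) on such functions with $\kappa$ unrestricted.

Section II shows that after an inexact step $t$ controls the direction of the next step. Section III uses this control to choose directions along which the line minimum is always near, and Section IV proves convergence. Section V treats the one degenerate case, which is the only reason for analyticity and randomization. It also shows that neither the restriction $n\ge2$ nor some care in choosing $H_0$ can be dropped.

## II. Representation of the Next Step as a Function of $t$

We omit the index $k$ in this section. Let $H$ be positive definite, $g\ne0$, $s=-Hg$, $g_+=g+y$ and $s'y>0$. Put

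$$a=g'Hg,\quad b=s'y,\quad q=\frac ba,\quad m=\frac{y'Hy}{b},\quad e=\frac{(a-b)^2}{b},\quad w=g+\frac yq .\tag{4}$$

Since $s'g_+=b-a$, the step is an exact line minimization precisely when $e=0$. The point $x+s/q$ is the secant estimate of the line minimum, and $w$ is the interpolated gradient there. We have

$$s'w=0,\qquad g_+=w+(1-1/q)y.\tag{5}$$

By the Cauchy–Schwarz inequality $m\ge q$, with equality only if $y$ is parallel to $g$, that is, only if $w=0$. For $w\ne0$ define

$$r=\frac{Hy-ms}{(m-q)a},\qquad \tau(t)=\frac{a(m-q)}{q}\cdot\frac{t-1+q}{t-1+m}.\tag{6}$$

Then $r'y=0$ and $r'w=1$, and $\tau(t)$ increases from $0$ as $t$ increases from $1-q$. For $w=0$ put $r=0$ and $\tau=0$.

The first theorem is the counterpart of Theorems 1 and 2 of [16] for a unit step which need not be exact.

**THEOREM 1.** *For $t>1-q$ the matrix $H(t)$ is positive definite, and*

$$H(t)=H(2)+(\tau(t)-\tau(2))\,rr',\qquad H(t)\ge\tau(t)\,rr',\tag{7}$$

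$$-H(t)g_+=(1/q-1)s-\tau(t)r,\qquad g_+'H(t)g_+=e+\tau(t).\tag{8}$$

*If $w\ne0$, then $\det H(t)/\det H(2)=\tau(t)/\tau(2)$.*

*Proof.* Substituting $(t-1)s+Hy=(t-1+m)s+(m-q)ar$ in (1) gives

$$H(t)=H+(1-m)\frac{ss'}b-\frac{m-q}{q}(rs'+sr')-\frac{a(m-q)^2}{q(t-1+m)}\,rr'.$$

This yields the first part of (7). Since $Hw=(m-q)(s+ar)/q$, it also yields $H(t)w=\tau(t)r$. Together with $H(t)y=s$ and (5), this proves (8).

With $C=H+ss'/b$ we have

$$H(2)=C-\frac{Cyy'C}{y'Cy}+\frac{ss'}b.\tag{9}$$

The first two terms form a positive semidefinite matrix with null space spanned by $y$. As $s'y\ne0$, $H(2)$ is positive definite. This completes the case $w=0$.

If $w\ne0$, write any vector as $\xi=\xi_0+(r'\xi)w$ with $r'\xi_0=0$. Then

$$\xi'H(t)\xi=\xi_0'H(2)\xi_0+\tau(t)(r'\xi)^2,$$

and the remaining assertions follow. Q.E.D.

Thus the next step consists of a secant step along the old line, over which there is no control, and a side step $-\tau r$.

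Our rule will use $t=2$ whenever that is safe. Write $\hat H=H(2)$, $\hat\tau=\tau(2)$ and $\hat a=g_+'\hat Hg_+=e+\hat\tau$. For a positive definite matrix $A$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $HA$, and define

$$S(H,A)=\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i},\qquad \Phi(H,A)=\sum_i\ln_+\lambda_i,\tag{10}$$

where $\ln_+=\max(\ln,0)$. Both functions are nonnegative. Up to a factor, $S$ is the S-divergence studied in [17]. It plays the part of the trace and determinant potentials of [2], [14]. Its advantage here is that each summand in (10) is Lipschitz with constant $1$ as a function of $\ln\lambda_i$. The eigenvalue argument in the next proof goes back to Fletcher [5].

**LEMMA 1.** *Let $y=As$ and $Q=(1+m)(1+1/q)/4$. Then $Q\ge1$ and*

$$S(\hat H,A)=S(H,A)-\ln Q,\qquad \Phi(\hat H,A)\le\Phi(H,A)-\ln_+q,\tag{11}$$

$$\hat a\le4(Q-1)\,a\le\tfrac{16}{27}Q^3a.\tag{12}$$

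*Proof.* A linear change of variables makes $A=I$ and leaves $a,b,m$ unchanged. Then $y=s$. With the unit vector $u=s/\sqrt b$ and $D=I+H$,

$$I+\hat H=D-\frac{Duu'D}{u'Du}+2uu'.$$

The matrix $D-Duu'D/u'Du$ annihilates $u$. Its other eigenvalues interlace those of $D$, and their product is $\det D/u'Du$. The same determinant formula applies to (9), where $\det C=(1+1/q)\det H$. Hence

$$\frac{\det(I+\hat H)}{\det(I+H)}=\frac2{1+m},\qquad \frac{\det\hat H}{\det H}=\frac{1+1/q}{1+m}\le\frac1q .$$

These identities give the formula for $S$.

By the interlacing, the eigenvalues of $\hat H$ are $1$ and numbers $\nu_i\in[\lambda_i,\lambda_{i+1}]$, $1\le i<n$. Thus neither $\Phi$ nor $\sum\ln_+(1/\lambda_i)$ increases. Their difference is $\ln\det H$, which changes by at most $-\ln q$. This proves the inequality for $\Phi$.

Finally, $Q=Q_1Q_2$ with $Q_1=(1+q)^2/(4q)\ge1$ and $Q_2=(1+m)/(1+q)\ge1$. By (4) and (6),

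$$\frac{\hat a}a=\frac{(1-q)^2}q+\frac{1+q}q\cdot\frac{m-q}{1+m}\le4(Q_1-1)+4Q_1(Q_2-1)=4(Q-1).$$

The minimum of $Q^3/(Q-1)$ for $Q>1$ is $27/4$, which completes (12). Q.E.D.

## III. Choosing the Parameter $t$

Assume from now on that $n\ge2$, that $\nabla^2f$ is uniformly continuous on $\mathbb R^n$, and that

$$\mu I\le\nabla^2f(x)\le LI\quad\text{for all }x,\qquad \mu>0,\qquad\kappa=L/\mu .\tag{13}$$

Norms are Euclidean or spectral. Fix $\Lambda\ge\ln(32\kappa)$, put $\varepsilon=1/(20000\,n\kappa\Lambda)$, and choose $\delta>0$ so that

$$\|\nabla^2f(x)-\nabla^2f(z)\|\le\varepsilon\mu\quad\text{whenever}\quad\|x-z\|\le4\delta/\sqrt\mu .\tag{14}$$

If the Hessian has Lipschitz constant $M$, one may take $\delta=\varepsilon\mu^{3/2}/(4M)$.

The iteration stops if $g_k=0$. We write $A_k=\int_0^1\nabla^2f(x_k+\theta s_k)\,d\theta$, so that $y_k=A_ks_k$. Update $k$ is the one which produces $H_{k+1}$, and we put $\hat H_{k+1}=H_k(2)$ and $\hat a_{k+1}=e_k+\hat\tau_k$.

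*The initial matrix.* Let $v=g_0/\|g_0\|$, let $u$ be any unit vector orthogonal to $v$, and put

$$\gamma=\min\Big\{\frac12,\ \frac{\sqrt\mu\,\delta}{2\|g_0\|}\Big\},\qquad H_0=\frac1{2L}\Big(I-(1-2\gamma^2)vv'+\gamma(uv'+vu')\Big).\tag{15}$$

*The rule.* If $w_k=0$, take $t_k=2$. Otherwise let $\bar\tau_k$ be the largest $\tau\in[0,\hat\tau_k]$ such that

$$L\tau^2\|r_k\|^2\le\delta^2,\tag{16}$$

$$\tau^2\le\delta^2\big(e_k+\mu\tau^2\|r_k\|^2\big).\tag{17}$$

Explicitly,

$$\bar\tau_k=\min\Big\{\hat\tau_k,\ \frac{\delta}{\sqrt L\,\|r_k\|},\ \frac{\delta\sqrt{e_k}}{\sqrt{1-\mu\delta^2\|r_k\|^2}}\Big\},$$

where the last entry is omitted if $\mu\delta^2\|r_k\|^2\ge1$. Choose any

$$\tau_k\in[\,\bar\tau_k/(1+\eta_k),\ \bar\tau_k\,],\qquad\eta_k=2^{-k}/200,\tag{18}$$

and let $t_k\in(1-q_k,2]$ be the value corresponding to $\tau_k$ in (6). Every such $\tau_k$ satisfies (16) and (17). The *deterministic rule* takes $\tau_k=\bar\tau_k$. The *randomized rule* draws $\tau_k$ uniformly from the interval (18). We call update $k$ *restricted* if $0<\bar\tau_k<\hat\tau_k$.

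The rule *breaks down* if $w_k\ne0$ and $\bar\tau_k=0$. This means that $e_k=0$ and $\mu\delta^2\|r_k\|^2<1$. Since $r_k'g_{k+1}=1$, a breakdown requires

$$s_k'g_{k+1}=0\quad\text{and}\quad\|g_{k+1}\|^2>\mu\delta^2.\tag{19}$$

Until Section V, a breakdown simply ends the iteration.

The following picture motivates the rule but is not used in the proofs. Condition (16) keeps the side step short. Condition (17) keeps the new line so nearly tangent to the level surface that its minimum is close, and this keeps the following secant step short. For $f=\frac12\|x\|^2$ in the plane, far from the origin, the iteration has a nearly steady state with $e\approx\tau\approx\delta^2$ and $q\approx\frac12$. By (8), each step then repeats the last one with a slight turn, and the iterates spiral inward.

The steps of this spiral have nearly constant norm, as in one of the rules tried in [16]. Slow motion of this kind is a known defect of the DFP method [12], [10]. Here it is induced deliberately, and it ceases near the solution.

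We first record the properties of (15). On the plane of $v$ and $u$, the matrix $2LH_0$ has trace $1+2\gamma^2\le3/2$ and determinant $\gamma^2$. On the orthogonal complement it is the identity. So $H_0$ is positive definite, all eigenvalues of $H_0A_0$ are at most $1$, and

$$\Phi(H_0,A_0)=0,\qquad S(H_0,A_0)\le-\ln\det(H_0A_0)\le n\ln(2\kappa)+\ln\gamma^{-2}.\tag{20}$$

Direct calculation gives $a_0=\gamma^2\|g_0\|^2/L$ and $\|s_0\|^2=a_0(1+4\gamma^2)/(4L)$. Therefore

$$a_0\le\frac{\delta^2}{4\kappa},\qquad\frac1{4\kappa}\le q_0\le\frac12.\tag{21}$$

**LEMMA 2.** *Every step taken satisfies*

$$\mu\|s_k\|^2\le b_k\le4\delta^2,\qquad e_k\le2\delta^2,\qquad a_k^2/b_k\le6\delta^2,\qquad\hat a_{k+1}\le16\delta^2.$$

*Moreover, $\|A_{k+1}-A_k\|\le\varepsilon\mu$ and $b_{k+1}\ge(1-\varepsilon)e_k$ if step $k+1$ is taken.*

*Proof.* The bound on $\hat a_{k+1}$ follows from the other three, because $\hat\tau\le a^2/b+a$ by (6). Those three hold for $k=0$ by (21).

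Assume them for $k$, and put $\rho=r_k'A_kr_k$ and $\ell^2=s_{k+1}'A_ks_{k+1}$. Since $r_k'A_ks_k=0$, (8) gives

$$\ell^2=e_k+\tau_k^2\rho,\qquad a_{k+1}=e_k+\tau_k.\tag{22}$$

By (16), $\tau_k^2\rho\le\delta^2$, so $\mu\|s_{k+1}\|^2\le\ell^2\le3\delta^2$. Both steps therefore have length at most $2\delta/\sqrt\mu$. Now (14) gives $\|A_{k+1}-A_k\|\le\varepsilon\mu$, whence

$$|b_{k+1}-\ell^2|\le\varepsilon\ell^2.\tag{23}$$

In particular, $(1-\varepsilon)e_k\le b_{k+1}\le4\delta^2$.

By (16) and (17), both $\tau_k^2\rho$ and $\tau_k$ lie in $[0,\delta\ell]$. Hence $|a_{k+1}-\ell^2|\le\delta\ell$, and

$$\sqrt{e_{k+1}}=\frac{|a_{k+1}-b_{k+1}|}{\sqrt{b_{k+1}}}\le\frac{\delta+\varepsilon\ell}{\sqrt{1-\varepsilon}}\le\sqrt2\,\delta .$$

Also $a_{k+1}\le(\sqrt{e_k}+\delta)\ell$, so $a_{k+1}^2/b_{k+1}\le(1+\sqrt2)^2\delta^2/(1-\varepsilon)\le6\delta^2$. Q.E.D.

A restricted update may bring the matrix arbitrarily close to singularity. The next lemma shows that the following update recovers all but a bounded part of the resulting increase in $S$. It also shows that a step of definite size soon follows.

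**LEMMA 3.** *If update $k$ is restricted, then*

$$\tau_kQ_{k+1}\ge\frac{\delta^2}{64\kappa^2},\tag{24}$$

*and, if step $k+2$ is taken,*

$$b_{k+1}+b_{k+2}\ge\frac{\delta^2}{5\kappa}.\tag{25}$$

*Proof.* We keep the notation of (22). By (18), $\tau_k^2\ge0.99\,\bar\tau_k^2$. At $\bar\tau_k$, one of (16) and (17) is an equality.

Suppose it is (16). Then $\tau_k^2\rho\ge0.99\,\delta^2/\kappa$, and (25) follows from (22) and (23). Further,

$$r_k'y_{k+1}=-\tau_k\rho+r_k'(A_{k+1}-A_k)s_{k+1},$$

so that

$$\tau_k|r_k'y_{k+1}|\ge\tau_k^2\rho-\varepsilon\tau_k\sqrt\rho\,\ell\ge0.99\,\delta^2/\kappa-2\varepsilon\delta^2\ge\delta^2/(2\kappa).$$

By (7) and Lemma 2,

$$m_{k+1}\ge\frac{\tau_k(r_k'y_{k+1})^2}{b_{k+1}}\ge\frac{\delta^2}{16\kappa^2\tau_k}.$$

Since $Q\ge m/4$, (24) follows.

Suppose instead it is (17). Then

$$a_{k+1}^2\ge\tau_k^2\ge0.99\,\delta^2\ell^2/\kappa\ge\delta^2b_{k+1}/(2\kappa).$$

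Since $Q_{k+1}\ge a_{k+1}/(4b_{k+1})\ge\tau_k/(4b_{k+1})$, we obtain (24). The inequality $a/\sqrt b\le\sqrt b+\sqrt e$ and Lemma 2 give

$$\frac{\delta^2}{2\kappa}\le\frac{a_{k+1}^2}{b_{k+1}}\le2(b_{k+1}+e_{k+1})\le\frac{2(b_{k+1}+b_{k+2})}{1-\varepsilon},\tag{26}$$

which implies (25). Q.E.D.

## IV. Convergence Results

Let $x_*$ be the minimizer, and recall that $\Delta=f(x_0)-f(x_*)$. Put $d_k=\ln(\hat\tau_k/\tau_k)$, with $d_k=0$ if $w_k=0$.

By Theorem 1, replacing $\hat H_{k+1}$ by $H_{k+1}$ increases none of the ordered eigenvalues in (10), and lowers the sum of their logarithms by $d_k$. By Lemma 2, replacing $A_k$ by $A_{k+1}$ changes each logarithm by at most $\varepsilon$. Hence

$$S(H_{k+1},A_{k+1})\le S(\hat H_{k+1},A_k)+d_k+n\varepsilon,\tag{27}$$

$$\Phi(H_{k+1},A_{k+1})\le\Phi(\hat H_{k+1},A_k)+n\varepsilon.\tag{28}$$

The values $f(x_k)$ need not decrease. However, $d_k$ does not appear in (28), and this makes uphill steps rare.

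**LEMMA 4.** *Suppose that $x_K$ is reached, and let $N$ be the number of restricted updates among updates $0,\dots,K-2$. Then*

$$f(x_K)\le f(x_0)+7.5\,n\varepsilon\delta^2K,\qquad N\le1+70\,\kappa\Delta/\delta^2+530\,n\kappa\varepsilon K.$$

*Proof.* By (11), (20) and (28), $\sum_{k<K}\ln_+q_k\le n\varepsilon K$. So at most $2.5\,n\varepsilon K$ of these steps have $q_k>3/2$.

Taylor's theorem and (14) give

$$f(x_{k+1})-f(x_k)\le-a_k+\tfrac12(1+\varepsilon)b_k .$$

The right side is at most $-b_k/7$ if $q_k\le3/2$. In any case it is at most $-b_k/7+3\delta^2$, since $b_k\le4\delta^2$. Summing,

$$-\Delta\le f(x_K)-f(x_0)\le-\frac17\sum_{k<K}b_k+7.5\,n\varepsilon\delta^2K .$$

This proves the first assertion, and shows that $\sum_{k<K}b_k\le7\Delta+53\,n\varepsilon\delta^2K$. Applying (25) to the restricted updates with $k\le K-3$ gives $(N-1)\delta^2/(5\kappa)\le2\sum_{k<K}b_k$, and the second assertion follows. Q.E.D.

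**THEOREM 2.** *Let $n\ge2$, assume (13) and (14), and let $x_0$ be arbitrary. Run (2) with the initial matrix (15) and any choices (18). Put*

$$k_0=4\Lambda\,(8n+500\,\kappa\Delta/\delta^2).$$

*Then every iterate $x_k$, $k\ge1$, which is reached satisfies*

$$\|g_k\|^2\le L\delta^2\exp\big((k_0-k)/4\big),\qquad f(x_k)-f(x_*)\le2\Delta+(n+\kappa)\delta^2.\tag{29}$$

*If the rule does not break down, the iteration terminates at $x_*$ or converges to it, and only finitely many updates are restricted. If the iteration is infinite and $\nabla^2f$ is Lipschitz continuous, then $H_k$ and $H_k^{-1}$ are bounded and*

$$\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0 .$$

*Proof.* For $k\ge1$ with $g_k\ne0$, define

$$\hat S_k=S(\hat H_k,A_{k-1}),\qquad X_k=\ln\frac{\hat a_k}{16\delta^2},\qquad V_k=3\hat S_k+X_k .$$

Here $\hat S_k\ge0$, and $X_k\le0$ by Lemma 2. If $\lambda$ is the least eigenvalue of $\hat H_kA_{k-1}$, then $\hat a_k\ge\lambda\|g_k\|^2/L$ and $\hat S_k\ge-\ln(4\lambda)$. Therefore

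$$V_k\ge\hat S_k+X_k\ge\ln\frac{\|g_k\|^2}{64L\delta^2}.\tag{30}$$

By (11) and (27),

$$\hat S_{k+1}\le\hat S_k+d_{k-1}+n\varepsilon-\ln Q_k.\tag{31}$$

Suppose update $k-1$ is not restricted, so that $d_{k-1}\le\eta_{k-1}$. From (12) and $a_k\le\hat a_k$ we have $X_{k+1}\le X_k+3\ln Q_k-\ln(27/16)$. Since $\ln(27/16)>0.52$,

$$V_{k+1}\le V_k-\tfrac12+3\eta_{k-1}.\tag{32}$$

Suppose update $k-1$ is restricted. From $\hat\tau_{k-1}\le\hat a_k$ and (24),

$$d_{k-1}\le X_k+\ln(16\delta^2/\tau_{k-1})\le X_k+2\Lambda+\ln Q_k .$$

Using (31) and $X_k,X_{k+1}\le0$, we obtain

$$V_{k+1}\le3\hat S_{k+1}\le3\hat S_k+3X_k+6\Lambda+3n\varepsilon\le V_k-\tfrac12+7\Lambda.\tag{33}$$

Now sum (32) and (33) over $1\le k<K$, and use $\sum\eta_k\le1/100$ and Lemma 4. As $7\Lambda\cdot530\,n\kappa\varepsilon<1/4$, the result is

$$V_K\le V_1+1+7\Lambda+490\,\Lambda\kappa\Delta/\delta^2-K/4.\tag{34}$$

Since $\|g_0\|^2\le2L\Delta$, we have $\gamma^{-2}\le4(1+2\kappa\Delta/\delta^2)$. So (11) and (20) give

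$$V_1\le3n\Lambda+3\ln4+6\kappa\Delta/\delta^2 .$$

Combining this with (30) and (34), and using $n\ge2$ and $\Lambda\ge\ln32$, we find

$$\ln\frac{\|g_K\|^2}{L\delta^2}\le\Lambda\,(8n+500\,\kappa\Delta/\delta^2)-\frac K4 .$$

This is the first bound in (29). The second follows from Lemma 4 when $k\le k_0$, and from $f(x_k)-f(x_*)\le\|g_k\|^2/(2\mu)$ when $k\ge k_0$.

Suppose that the iteration is infinite. Then $g_k\to0$ geometrically, so $x_k\to x_*$ and $\sum\|s_k\|<\infty$. Since $b_k\to0$, (25) allows only finitely many restricted updates.

If the Hessian has Lipschitz constant $M$, the term $n\varepsilon$ in (27) may be replaced by $nM(\|s_k\|+\|s_{k+1}\|)/\mu$. These terms and the $d_k$ are summable. By (11) and (27), $S(H_k,A_k)$ is then bounded and $\sum\ln Q_k<\infty$. The first fact bounds $H_k$ and $H_k^{-1}$, so $a_k$ lies between two positive multiples of $\|x_k-x_*\|^2$. The second, with (12), gives $a_{k+1}/a_k\le4(Q_k-1)\to0$. Q.E.D.

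Taking $\Lambda=\ln(32\kappa)$ and $\delta=\varepsilon\mu^{3/2}/(4M)$ gives the estimate (3) for $k_0$. Under the deterministic rule $t_k=2$ for all large $k$, so the method becomes Hoshino's method with unit steps.

## V. Exact Steps and the Initial Matrix

It remains to deal with breakdown. Its cause is the theorem of [16]: after an exact step, $t$ can no longer turn the next direction. Our rule therefore needs the unit steps to be inexact while the gradient is large, although by an arbitrarily small amount.

**THEOREM 3.** *Under the hypotheses of Theorem 2, let $f$ be real analytic and use the randomized rule. Then for every $x_0$, with probability one, there is no breakdown. Hence (2) almost surely terminates at $x_*$ or converges to it with the bounds (29), and the convergence is superlinear if $\nabla^2f$ is Lipschitz continuous.*

*Proof.* By (21), $e_0>0$, so update $0$ does not break down. Suppose that update $k$ does not break down, and condition on the history before $\tau_k$ is drawn.

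If $w_k\ne0$, put $s(\tau)=(1/q_k-1)s_k-\tau r_k$ and

$$\varphi(\tau)=s(\tau)'\nabla f(x_{k+1}+s(\tau)).$$

The function $\varphi$ is analytic on $\mathbb R$, and tends to $+\infty$ with $\tau$ by strong convexity. Its zeros are therefore isolated. Since $\tau_k$ has a density, $s_{k+1}'g_{k+2}=\varphi(\tau_k)\ne0$ almost surely.

If $w_k=0$, then $g_{k+1}=-A_ks_{k+1}$ by (5) and (8). Hence $g_{k+2}=(A_{k+1}-A_k)s_{k+1}$, and Lemma 2 gives $\|g_{k+2}\|^2\le4\varepsilon^2\mu\delta^2<\mu\delta^2$.

In either case (19) almost surely fails at update $k+1$. A countable union of null events is null. Q.E.D.

For functions which are not analytic, we have not proved that breakdown has probability zero. It can, however, be repaired without a line search, at the price of leaving the family (1) at the update concerned.

**THEOREM 4.** *Under the hypotheses of Theorem 2, let $\Lambda\ge n\ln(32\kappa)$. Whenever update $k$ breaks down, define $H_{k+1}$ by (15) with $g_{k+1}$ in place of $g_0$, and continue. Then for any choices (18), including the deterministic rule, there are only finitely many such resets. The iteration terminates at $x_*$ or converges to it with the bounds (29), and the convergence is superlinear if $\nabla^2f$ is Lipschitz continuous.*

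*Proof.* Count a reset as a restricted update. It suffices to check Lemma 2, (25), (28) and (33) at a reset.

The induction in Lemma 2 starts afresh from (21), and $b_{k+1}\ge(1-\varepsilon)e_k$ holds because $e_k=0$. Inequality (28) holds because $\Phi(H_{k+1},A_{k+1})=0$.

By (19), the minimum in (15) is its second entry. Thus $a_{k+1}=\delta^2/(4\kappa)$ and $q_{k+1}\le1/2$. This gives (26), and hence (25).

Finally, by (11), (20) and (30),

$$\begin{aligned}V_{k+2}&\le3n\ln(2\kappa)+3\ln\frac{4\|g_{k+1}\|^2}{\mu\delta^2}\\&\le3n\ln(2\kappa)+3\ln(256\kappa)+3(\hat S_{k+1}+X_{k+1})\le V_{k+1}+6\Lambda,\end{aligned}$$

which implies the conclusion of (33). The proofs of Lemma 4 and Theorem 2 now apply. Q.E.D.

Formula (15) needs a vector orthogonal to $g_0$, and far from the solution it makes the first step nearly orthogonal to the gradient. The last theorem shows that a short steepest descent step cannot be used instead.

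**THEOREM 5.** *For every $n\ge1$ there are a $C^\infty$ function satisfying (13), with Lipschitz continuous Hessian, and a point $x_0$ with the following property. If $H_0g_0=\beta g_0$ and $0<\beta\le1/4$, then (2) fails to converge to $x_*$ for every sequence $t_k$ for which it is defined.*

*Proof.* Let $h$ be an even convex $C^\infty$ function which is quadratic near $0$ and has slope $1$ on $[1/10,\infty)$. Put $f(x)=\frac12\|x\|^2+h(\|x\|)$, so that $x_*=0$. Take $x_0=u/2$ for a unit vector $u$.

On the line through $u$ the gradient is parallel to $u$. By induction, $w_k=0$, the update does not depend on $t_k$, and $x_k=\xi_ku$. The numbers $\xi_k$ are generated by the secant method for a function which equals $\xi+\operatorname{sign}\xi$ when $|\xi|\ge1/10$.

Let $J=[1/10,1/2]$. Both $\xi_0$ and $\xi_1=(1-3\beta)/2$ lie in $J$. Any two distinct points of $[1/10,\infty)$ are followed by $-1$. A pair $(\xi,-1)$ with $\xi\in J$ is followed by $(\xi-1)/(\xi+3)$, which lies in $-J$. The same statements hold with the signs reversed. Hence $\xi_{2j}=(-1)^j$ for all $j\ge1$. Q.E.D.

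In summary, for analytic functions satisfying (13) and (14), the parameter can replace the line search when $n\ge2$, as Shanno and Kettler hoped. It does so by turning the next step, which is possible only when the last step was inexact.

The rule requires $\mu$, $L$ and a modulus of continuity for the Hessian. Its constants were chosen for ease of proof, the bound (3) is weaker than those known with a line search [9], [13], and no computational advantage is claimed. We do not know whether the prior knowledge of the constants can be removed.
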